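# When does the success rate of unrestricted ℓ₁₋₂-minimization saturate in λ?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments with the unrestricted ℓ₁₋₂-minimization model suggest that the recovery success rate rises with the parameter λ and then stays constant. We determine when this is true. We consider a standard Gaussian matrix, sparsity proportional to the dimension $n$, an error tolerance $r$ at most one third of the smallest nonzero entry in modulus, and a number of measurements within $n^{1-c}$ of the recovery threshold. In this setting we find the success rate up to $o(1)$, uniformly in λ and in the noise level $\epsilon$. The same formula holds for global minimizers, local minimizers and the DCA algorithm from any starting point. For $(\epsilon/r)^2\le n^{1-c}/2$ we deduce the largest loss of success rate that an increase of λ can cause. It tends to 0 if and only if $\epsilon/r=o(n^{3/8})$, and it tends to 1 when $\epsilon/r\gg n^{3/8}$.

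**Keywords:** compressed sensing, ℓ₁₋₂-minimization, DCA algorithm, success rate, parameter selection

## 1 Introduction

Compressed sensing seeks a sparse vector $x_0\in R^n$ from measurements $y=Ax_0+e$, where $A\in R^{m\times n}$, $m<n$ and $\|e\|_2=\epsilon$. Minimizing the number of nonzero entries is NP-hard, so one usually minimizes the ℓ₁ norm instead [2]. For Gaussian $A$ and $e=0$, the success rate of ℓ₁-minimization passes from 0 to 1 within $O(\sqrt n)$ measurements [3], along a Gaussian profile [4].

A nonconvex alternative is the ℓ₁₋₂-minimization model

$$\min_{x\in R^n}\|x\|_1-\|x\|_2\qquad s.t.\qquad Ax=y.\tag{1}$$

In practice one applies the difference of convex functions algorithm (DCA) [5] to its unrestricted form

$$\min_{x\in R^n}\|x\|_1-\|x\|_2+\frac\lambda2\|Ax-y\|_2^2.\tag{2}$$

Upper bounds on the error of (2) were proved by Xie [1] under the restricted isometry property, and by Hu, Wang and Yang [6] for noiseless data under a restricted eigenvalue condition. Xie also tested the influence of λ, counting a trial as a success when the error was below a tolerance. The success rate first improved with λ and then stopped changing.

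This raises a question that upper bounds cannot settle. A very large λ forces the solution to fit the noise. Is the observed plateau real, so that λ can never be too large, or does the success rate eventually fall?

The closest results concern the convex Lasso. Its error is known to first order [7–11], and up to constant factors in a wider range [12]. In particular, [10] finds a finite optimal parameter when $m$ exceeds the recovery threshold by a fixed factor. A success rate, however, changes by a constant when the threshold moves by order $\sqrt n$, and these results do not resolve that scale. The Gaussian profile of [4] does, but it concerns noiseless constrained convex recovery, where there is no λ.

Our contribution has two parts. Both use assumptions (A1)–(A4) below: Gaussian measurements, proportional sparsity, a small tolerance $r$, and $m$ near a threshold δ.

(i) We determine the success rate of the nonconvex model (2) up to $o(1)$, uniformly in λ and $\epsilon$. Three DCA iterations from any starting point attain this rate (Theorem 1).

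(ii) For $(\epsilon/r)^2\le n^{1-c}/2$, we compute the largest drop of the success rate as λ increases. The plateau is real exactly when $\epsilon/r=o(n^{3/8})$ (Theorem 2). When $m-\delta=O(\sqrt n)$, a finite λ costs $1/(\tau_*^4\lambda^2r^2)$ measurements, for an explicit number $\tau_*$ (Corollary 1).

The function $D$ and the calibration of λ used below are adapted from [7–10]. Applying Gordon's inequality [13] in both directions is an idea of Stojnic [14] and of Thrampoulidis, Oymak and Hassibi [15]. That inequality contains an extra Gaussian scalar, which is usually discarded at the price of a factor 2 in probability. We keep it, and this lets us identify the fluctuations.

## 2 Preliminary

Let $S=\operatorname{supp}(x_0)$ and $s=|S|$, and let $\overline S$ be the complement of $S$. We write $\|\cdot\|$ for $\|\cdot\|_2$, and $|\cdot|$ for the Euclidean norm on $R^2$. The standard normal distribution function is Φ.

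For $\zeta\sim N(0,1)$ and $\tau\ge0$, put $M_0(\tau)=\Pr(|\zeta|>\tau)$ and $M_k(\tau)=\mathbb E(|\zeta|-\tau)_+^k$ for $k\ge1$. Integration by parts gives $M_{k+1}=kM_{k-1}-\tau M_k$ for $k\ge 1$. Define

$$b=\operatorname{sign}(x_0)-\frac{x_0}{\|x_0\|},\qquad D(\tau)=s+\tau^2\|b\|^2+(n-s)M_2(\tau),\qquad N(\tau)=s+(n-s)M_0(\tau).$$

Note that $(\sqrt s-1)^2\le\|b\|^2\le s$. Let $\tau_*$ minimize $D$, and set

$$\delta=D(\tau_*),\qquad \sigma^2=(n-s)M_2(\tau_*)\big(1+\tau_*^2-M_2(\tau_*)\big).$$

We fix $\alpha\in(0,1/4)$ and make the following assumptions.

- **(A1)** $A$ has independent $N(0,1)$ entries. The noise $e$ is independent of $A$, and $\|e\|=\epsilon\ge0$.
- **(A2)** $x_0$ is deterministic and $\alpha n\le s\le(1-\alpha)n$.
- **(A3)** $0<r\le\frac13\min_{i\in S}|x_{0,i}|$.
- **(A4)** $|m-\delta|\le n^{1-2\alpha}$.

Throughout, $n$ is large, $L=\log n$ and $\kappa=n^{-\alpha}$. Positive constants $c,C$ depend only on α. All $o(\cdot)$ terms are uniform in $x_0,m,\lambda,\epsilon,r$.

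**Definition 1.** *A DCA sequence is a sequence $x^0,x^1,\dots$, with $x^0$ arbitrary, such that*

$$x^{k+1}\in\operatorname*{argmin}_x\Big\{\|x\|_1-\langle q^k,x\rangle+\frac\lambda2\|Ax-y\|^2\Big\},\qquad q^k\in\partial\|x^k\|_2.\tag{3}$$

The difference $\|x\|_1-\|x\|_2$ vanishes only on 1-sparse vectors, and almost surely no column of $A$ is zero. Hence the objective of (2) is coercive. The objective of (3) is a convex majorant of it that agrees with it at $x^k$. So (2) and (3) have solutions, and every local minimizer $x$ of (2) gives a constant DCA sequence $x,x,\dots$.

**Definition 2.** *The success rate $P(m,\lambda)$ is the probability that every solution $x^*$ of (2) satisfies $\|x^*-x_0\|<r$.*

Differentiation gives

$$D'=2\tau\|b\|^2-2(n-s)M_1,\qquad D''=2\|b\|^2+2(n-s)M_0,\qquad N=D-\tfrac12\tau D'.\tag{4}$$

Consequently $cn\le D''\le2n$ and $c\le\tau_*\le C$. Also $\delta=N(\tau_*)\in[s+cn,(1-c)n]$ and $cn\le\sigma^2\le Cn$. Moreover,

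$$D''(\tau_*)=2\delta+O(\sqrt n),\qquad N'(\tau_*)=-\tau_*\delta+O(\sqrt n).\tag{5}$$

Put $H(\tau)=\tau(m-N(\tau))$. Since $N$ decreases from $n$ to $s$, for each $u\ge0$ the equation $H(\tau)=u$ has a unique positive root $T(u)$. This root increases continuously to ∞ with $u$. Define

$$V_\lambda(t)=D\big(T(\sqrt m\,t/\lambda)\big)-\delta+\epsilon^2t^2\ \ge0,\qquad t_r=(r^2+\epsilon^2/m)^{-1/2}.\tag{6}$$

**Lemma 1.** *There is a constant $c_1>0$ such that $H'\ge cn$ on $[\tau_*-c_1,\tau_*+c_1]$, and $V_\lambda$ is convex on $[0,t]$ whenever $T(\sqrt m\,t/\lambda)\le\tau_*+c_1$. Furthermore,*

$$V_\lambda(0)=(1+o(1))\frac{(m-\delta)^2}{\tau_*^2\delta}.\tag{7}$$

Proof: On this interval $|m-N|+|D'|\le Cc_1n+o(n)$, $-\tau N'\ge cn$ and $|H''|\le Cn$. For small $c_1$ we get $H'=m-N-\tau N'\ge cn$ and

$$(D\circ T)''=\frac{D''-D'H''/H'}{(H')^2}>0.$$

Since $N(T(0))=m$, (5) gives $T(0)-\tau_*=-(1+o(1))(m-\delta)/(\tau_*\delta)=o(1)$. The convexity follows, and a Taylor expansion of $D$ gives (7). □

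For random variables, $X\succeq X'$ means that $\Pr(X>u)\ge\Pr(X'>u)$ for all $u$. We use Gordon's inequality in the following form.

**Lemma 2** ([13]; see also [15]). *Let $B\in R^{m\times d}$, $g\in R^d$, $g'\in R^m$ and $z\in R$ have independent $N(0,1)$ entries. Let $p_i\in R^m$, $w_j\in R^d$ and $\psi_{ij}\in R$ be deterministic and depend continuously on indices $i,j$ in compact metric spaces. Put*

$$\mathcal X_{ij}=\langle p_i,Bw_j\rangle+z\|p_i\|\|w_j\|+\psi_{ij},\qquad \mathcal Y_{ij}=\|p_i\|\langle g,w_j\rangle+\|w_j\|\langle g',p_i\rangle+\psi_{ij}.$$

*Then $\min_i\max_j\mathcal X_{ij}\succeq\min_i\max_j\mathcal Y_{ij}$ and $\max_j\min_i\mathcal Y_{ij}\succeq\max_j\min_i\mathcal X_{ij}$.*

The second inequality is the first one applied to $-B^T$, $-z$ and $-\psi$.

## 3 Main result

The following theorem says that one asymptotically Gaussian variable decides success for all λ at once.

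**Theorem 1.** *Assume (A1)–(A4). On a possibly enlarged probability space there is a random variable $W$, not depending on λ, with $(W-m+\delta)/\sigma\to N(0,1)$ in distribution and with the following property. For each fixed $\eta>0$, with probability $1-o(1)$, for all $\lambda>0$:*

*(i) if $V_\lambda(t_r)\le W-\eta\sqrt n$, then every DCA sequence satisfies $\|x^k-x_0\|<r$ for all $k\ge3$;*

*(ii) if $V_\lambda(t_r)\ge W+\eta\sqrt n$, then no DCA sequence has two consecutive terms within distance $r$ of $x_0$.*

*In particular, uniformly in $\lambda>0$ and $\epsilon\ge0$,*

$$P(m,\lambda)=\Phi\Big(\frac{m-\delta-V_\lambda(t_r)}{\sigma}\Big)+o(1).\tag{8}$$

Proof: Steps 1–3 construct $W$. Step 4 relates it to the error of a linearized problem, and Steps 5 and 6 return to the nonconvex model. We call a quantity *negligible* if it is $O(n^{-k})$ for every $k$, uniformly in all parameters. An event is *overwhelming* if its complement has negligible probability.

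**Step 1. Two auxiliary functions.** Rotating $A$ and $e$ by the same independent Haar orthogonal matrix changes neither (2) nor (3). So we may assume $e=\nu a$, where $a\sim N(0,I_m)$ is independent of $A$ and $\nu=\epsilon/\|a\|$. Then $B=[A,-a]$ is a standard Gaussian matrix and $Av-e=B(v,\nu)$.

Let $K=\{x\in R^n:x_S=b_S,\ \|x_{\overline S}\|_\infty\le1\}$. Its support function is $h(v)=\langle b,v\rangle+\|v_{\overline S}\|_1$. For $\theta=(\tau,\beta)$ with $\tau\ge0$, and $w=(w',w_{n+1})\in R^{n+1}$, put

$$K_\theta=\tau K\times\{-\sqrt n\beta\},\qquad Y(w)=(-h(w'),\sqrt n\,w_{n+1}).$$

The support function of $K_\theta$ is $-\langle\theta,Y(w)\rangle$. Hence

$$\operatorname{dist}(x,K_\theta)=\max_{\|w\|=1}\{\langle x,w\rangle+\langle\theta,Y(w)\rangle\}.$$

The sphere may replace the ball here because one of $w=(0,\pm1)$ gives a nonnegative value. Define

$$F(\theta)=\max_{\|w\|=1}\{\langle\theta,Y(w)\rangle-\|Bw\|\},\qquad G(\theta)=\min_{\|p\|=1}\operatorname{dist}(B^Tp,K_\theta).$$

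By the minimax theorem,

$$F(\theta)_+=\min_{\|p\|\le1}\operatorname{dist}(B^Tp,K_\theta).\tag{9}$$

Set $Q(\theta)=D(\tau)+n\beta^2$, $\Psi=\sqrt Q-\sqrt m$ and $\theta_*=(\tau_*,0)$. We work on $\Theta=[0,C_0]\times[-C_0,C_0]$, where $C_0$ is a large constant. On Θ the gradient and Hessian of Ψ are $O(\sqrt n)$. By (4),

$$\langle\theta,\nabla\Psi(\theta)\rangle=\frac{\tau D'(\tau)/2+n\beta^2}{\sqrt{Q(\theta)}}=\frac{Q(\theta)-N(\tau)}{\sqrt{Q(\theta)}}.\tag{10}$$

With $g,g',z$ as in Lemma 2, let $X(\theta)=\operatorname{dist}(g,K_\theta)-\|g'\|$. We claim that the event

$$|X-\Psi|+|\nabla X-\nabla\Psi|\le L\quad\text{on }\Theta\tag{11}$$

is overwhelming. Indeed,

$$U(\theta):=\operatorname{dist}^2(g,K_\theta)=\sum_{i\in S}(g_i-\tau b_i)^2+\sum_{i\in\overline S}(|g_i|-\tau)_+^2+(g_{n+1}+\sqrt n\beta)^2$$

has mean $Q(\theta)+1$, and $\nabla U$ is $2n$-Lipschitz. Bernstein's inequality on a $1/n$-net shows that, overwhelmingly, $|U-Q|+|\nabla U-\nabla Q|\le C\sqrt nL^{3/4}$ on Θ. Also $|\|g'\|-\sqrt m|\le L^{3/4}$ overwhelmingly. Since $Q\ge cn$, (11) follows.

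**Step 2. A two-sided comparison.** For a large constant $C_1$, let

$$\Omega=\{\theta\in\Theta:\ Q(\theta)\ge m+C_1L\sqrt n,\ \ N(\tau)\le m-C_1L\sqrt n\}.$$

By (10), on Ω we have $\Psi\ge4L$ and $\langle\theta,\nabla\Psi\rangle-\Psi=\sqrt m-N/\sqrt Q\ge C_1L$.

Put $Z(\theta_0)=F(\theta_0)-\Psi(\theta_0)$. We show that, overwhelmingly, for all $\theta_0\in\Omega$ and $\theta\in\Theta$,

$$F(\theta)-\Psi(\theta)-L|\theta-\theta_0|-\frac2n\ \le\ Z(\theta_0)\ \le\ G(\theta)-\Psi(\theta)+L|\theta-\theta_0|+\frac2n.\tag{12}$$

Fix $\theta_0\in\Omega$, and set $X_0=X(\theta_0)-\Psi(\theta_0)$ and

$$\begin{aligned}Z^+&=\max_{\theta\in\Theta}\{F(\theta)-\Psi(\theta)-L|\theta-\theta_0|\},\\ Z^-&=\min\Big\{F(\theta_0)_+-\Psi(\theta_0),\ \min_{\theta\in\Theta}\{G(\theta)-\Psi(\theta)+L|\theta-\theta_0|\}\Big\}.\end{aligned}$$

Apply the second inequality of Lemma 2, maximizing over $(\theta,w)$ with $\|w\|=1$ and minimizing over $\|p\|=1$. It gives

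$$\max_{\theta\in\Theta}\{X(\theta)-\Psi(\theta)-L|\theta-\theta_0|\}\succeq Z^++z.$$

On the event (11), the left side equals $X_0$.

Next apply the first inequality, maximizing over $\|w\|=1$ and minimizing over the disjoint union of two index sets:

- the pairs $(\theta,p)$ with $\|p\|=1$, where $\psi=\langle\theta,Y(w)\rangle-\Psi(\theta)+L|\theta-\theta_0|$;
- the vectors $p$ with $\|p\|\le1$, where $\psi=\langle\theta_0,Y(w)\rangle-\Psi(\theta_0)-L(1-\|p\|)$.

If $z\ge-L$, then $z\|p\|-L(1-\|p\|)\le z$. So by (9), $\min\max\mathcal X\le Z^-+z$.

On the event (11) we have $\min\max\mathcal Y=X_0$. Indeed, the first index set contributes $X_0$. The second contributes

$$\min_{0\le t\le1}\{\chi(t)-L(1-t)\}-\Psi(\theta_0),\qquad \chi(t)=\operatorname{dist}(tg,K_{\theta_0})-t\|g'\|.$$

The function χ is convex and equals $tX(\theta_0/t)$ for $t>0$. Thus

$$\chi'(1)=X(\theta_0)-\langle\theta_0,\nabla X(\theta_0)\rangle\le-C_1L+(1+|\theta_0|)L\le-L.$$

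The minimum is therefore attained at $t=1$, and this contribution is also $X_0$.

The two comparisons give, up to negligible errors and for all $u$,

$$\Pr(Z^++z>u)\le\Pr(X_0>u)\le\Pr(Z^-+z>u).\tag{13}$$

Since $|X_0|\le L$ and $|z|\le L$ overwhelmingly, we get $Z^-\ge-3L$ and $Z^+\le3L$ overwhelmingly. Then $F(\theta_0)_+\ge\Psi(\theta_0)-3L>0$, and therefore

$$Z^-\le Z(\theta_0)\le Z^+.\tag{14}$$

By (13) and (14), $\Pr(Z^-+z\le u<Z^++z)$ is negligible for each $u$. A union bound over the multiples of $1/n$ in $[-4L,4L]$ shows that $Z^+-Z^-\le1/n$ overwhelmingly. This is (12) for the fixed $\theta_0$, with $1/n$ in place of $2/n$. Since $F$ and Ψ are $C\sqrt n$-Lipschitz, a union bound over an $n^{-2}$-net of Ω proves (12).

**Step 3. The variable $W$.** By (A4), the point $\theta_1=(\tau_*+L\kappa,0)$ lies in Ω. Define

$$Z=Z(\theta_1),\qquad W=m-\delta-2\sqrt m\,Z.$$

The variable $U(\theta_1)$ is a sum of independent terms with uniformly bounded third moments. Evaluating the $M_k$ at $\tau_*$, its variance is

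$$2s+4\tau_*^2\|b\|^2+(n-s)(M_4-M_2^2)+o(n)=2\delta+\sigma^2+o(n).$$

Here we used $M_4=(3+\tau_*^2)M_2-2\tau_*M_1$ and $\tau_*\|b\|^2=(n-s)M_1$. By the central limit theorem and the delta method, $X(\theta_1)-\Psi(\theta_1)$ is asymptotically centered normal with variance

$$\frac{2\delta+\sigma^2}{4\delta}+\frac12=1+\frac{\sigma^2}{4\delta}.$$

By (13) and (14), so is $Z+z$. As $z$ is independent of $Z$, dividing characteristic functions shows that $Z$ is asymptotically centered normal with variance $\sigma^2/(4\delta)$. Hence $(W-m+\delta)/\sigma\to N(0,1)$. The convergence is uniform, because the argument applies along any sequence of admissible parameters.

From now on we work on the overwhelming event where (12) holds, $|Z|\le3L$, $\|B\|\le3\sqrt n$ and $|\|a\|-\sqrt m|\le L$. On this event, (A4) and (7) give

$$|W|\le Cn\kappa^2,\qquad V_\lambda(0)\le C\kappa^2(|W|+L\sqrt n)=o(|W|+\sqrt n).\tag{15}$$

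**Step 4. The linearized problem.** For $\xi\in R^n$, let

$$J_\xi(v)=h(v)-\langle\xi,v\rangle+\frac\lambda2\|Av-e\|^2.$$

Suppose that $n^{-1/2}\le\gamma\le1$, that $\|\xi\|\le\gamma$, and that $v$ minimizes $J_\xi$. Put $t=(\|v\|^2+\epsilon^2/m)^{-1/2}$. We prove that

$$T(\sqrt m\,t/\lambda)=\tau_*+o(1),\qquad |V_\lambda(t)-W|\le C\sqrt{\gamma\sqrt n\,(|W|+\sqrt n)}+o(\sqrt n).\tag{16}$$

The argument is deterministic, so ξ may depend on $A$ and $e$.

*Optimality conditions.* With $\tilde p=\lambda(e-Av)$, we have $A^T\tilde p+\xi\in K$ and $\langle A^T\tilde p+\xi,v\rangle=h(v)$. Since $\operatorname{dist}(0,K)=\|b\|>1$, we have $\tilde p\ne0$, and so $\rho=\|(v,\nu)\|>0$. Set

$$\tau=\frac1{\|\tilde p\|},\qquad p=\tau\tilde p,\qquad \beta=\frac{\langle a,p\rangle}{\sqrt n},\qquad \theta=(\tau,\beta),\qquad w=\frac{(v,\nu)}\rho.$$

Then $B^Tp+(\tau\xi,0)\in K_\theta$. This gives $c\sqrt n|\theta|\le3\sqrt n+|\theta|$, so $\theta\in\Theta$ if $C_0$ was chosen large enough. The optimality conditions also give

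$$G(\theta)\le C\gamma,\qquad \|Bw\|=\frac1{\lambda\tau\rho},\qquad \big|\langle\theta,Y(w)\rangle-\|Bw\|\big|=\frac{\tau|\langle\xi,v\rangle|}\rho\le C\gamma.\tag{17}$$

*Location of θ.* By (17), $F(\theta)\ge-C\gamma$. So (12) with $\theta_0=\theta_1$ yields

$$|\Psi(\theta)+Z|\le C\gamma+L|\theta-\theta_1|.$$

In particular $|\Psi(\theta)|\le CL$, that is, $Q(\theta)=m+O(L\sqrt n)$. Put $R=|\theta-\theta_*|$. Since $cnR^2\le Q(\theta)-\delta$, we get $R\le C\kappa$ and $|\theta-\theta_1|\le CL\kappa$. Using the last display again, together with $Q=m+2\sqrt m\Psi+\Psi^2$, we obtain

$$Q(\theta)-\delta=W+O\big(\sqrt n(\gamma+L^2\kappa)\big),\qquad nR^2\le C(|W|+\sqrt n).\tag{18}$$

*Comparison of $Y(w)$ with $\nabla\Psi(\theta)$.* Let

$$E=L+|Y(w)-\nabla\Psi(\theta)|,\qquad \Delta=\operatorname{dist}(\theta,\Omega)\le CL\kappa.$$

For $\theta'\in\Theta$, (17) gives $F(\theta')\ge\langle\theta'-\theta,Y(w)\rangle-C\gamma$. Take $\theta_0\in\Omega$ nearest to θ, and use the left half of (12) at $\theta'$ and the right half at θ. After a Taylor expansion of Ψ, this gives

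$$\langle\theta'-\theta,Y(w)-\nabla\Psi(\theta)\rangle\le C\sqrt n|\theta'-\theta|^2+L|\theta'-\theta|+C(\gamma+L\Delta).$$

Choose $\theta'-\theta$ in the direction of $Y(w)-\nabla\Psi(\theta)$, with length $n^{-1/4}\sqrt{\gamma+L\Delta}$. Then

$$E\le2L+Cn^{1/4}\sqrt{\gamma+L\Delta}\le Cn^{1/4}.\tag{19}$$

Now use (10), (17), the second coordinate of $Y(w)$, and $Q(\theta)=m+O(L\sqrt n)$. They give

$$\frac1{\lambda\tau\rho}=\frac{m-N(\tau)}{\sqrt m}+O(E),\qquad \frac\epsilon\rho=\sqrt n\beta+O(E).\tag{20}$$

*Improving the bound on $E$.* We bound Δ in terms of $E$. Since $1/(\lambda\tau\rho)>0$, (20) and (4) imply

$$N(\tau)\le m+C\sqrt nE,\qquad \tfrac12\tau D'(\tau)+n\beta^2\ge-C\sqrt nE.\tag{21}$$

It follows that

$$D'(\tau)+2n|\beta|\ge cnR-C\sqrt nE.\tag{22}$$

For $\tau\ge\tau_*$ this is immediate from $D''\ge cn$. For $\tau<\tau_*$, (21) gives $|D'|\le C(n\beta^2+\sqrt nE)$. Then (22) follows from $D'=|D'|-2|D'|$, $|D'|\ge cn|\tau-\tau_*|$ and $\beta=o(1)$.

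Let $\bar R=\max\{R,n^{-1/4}\}$ and $d=C_2(E+L/\bar R)/\sqrt n$, where $C_2$ is a large constant. Then $d=o(1)$ and $R+d\ge\bar R$. Put $\theta''=\theta+(d,\pm d)$, with the sign of β. By the convexity of $D$ and (22),

$$Q(\theta'')-Q(\theta)\ge d\big(D'(\tau)+2n|\beta|+nd\big)\ge cnd(R+d)\ge cC_2L\sqrt n.$$

By (21), $N(\tau+d)\le m+C\sqrt nE-cnd$. For large $C_2$, these two bounds show that $\theta''\in\Omega$. So $\Delta\le2d$, and (19) becomes

$$E\le C\big(n^{1/4}\sqrt\gamma+\sqrt{LE}+L/\sqrt{\bar R}\big).$$

Hence

$$E\le C\big(n^{1/4}\sqrt\gamma+L/\sqrt{\bar R}\big).\tag{23}$$

*Proof of (16).* We have $t\rho=1+O(L/\sqrt n)$, and both $1/(\lambda\rho)=\tau\|Bw\|$ and $\epsilon/\rho\le\|a\|$ are $O(\sqrt n)$. So (20) gives

$$H(\tau)=\sqrt m\,t/\lambda+O(\sqrt nE),\qquad \epsilon t=\sqrt n\beta+O(E).$$

By Lemma 1, the point $\hat\theta=(T(\sqrt m\,t/\lambda),\epsilon t/\sqrt n)$ is within $CE/\sqrt n$ of θ. This proves the first claim of (16). Since $V_\lambda(t)=Q(\hat\theta)-\delta$, (23) gives

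$$|V_\lambda(t)-Q(\theta)+\delta|\le C(\sqrt nRE+E^2)\le C\big(n^{3/4}R\sqrt\gamma+\sqrt n\gamma+\sqrt nL\sqrt{\bar R}+L^2n^{1/4}\big).$$

The last two terms are $o(\sqrt n)$, because $\bar R\le C\kappa$. Combining this with (18) proves (16).

By (15), a special case of (16) is

$$V_\lambda(t)=W+o(\sqrt n)\qquad\text{if }\|\xi\|\le Cn^{-1/2}.\tag{24}$$

**Step 5. The first DCA iteration.** Fix $\gamma\in(0,1)$. We show that the following holds with probability $1-o(1)$. Whenever $\epsilon+1/\lambda\le\|x_0\|$, every DCA sequence satisfies

$$\|x^k-x_0\|\le R_0:=\gamma\|x_0\|/2\qquad(k\ge1).\tag{25}$$

Let $f(v)=\|x_0+v\|_1-\|x_0\|_1$. Lemma 2, applied to $A$, gives

$$\min_{\|v\|=R_0}\{\|Av\|+\tau_*f(v)\}-R_0z\ \succeq\ R_0\|g'\|-\max_{\|v\|=R_0}\{\langle g,v\rangle-\tau_*f(v)\}.$$

Put $\mu=R_0/\sqrt\delta$ and $d_i=x_{0,i}/\mu$. Substituting $v=\mu u$ with $\|u\|^2=\delta$, we see that the last maximum is at most $\mu(\delta/2+\sum_i\psi_i)$, where

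$$\psi_i=\max_{u_i\in R}\{g_iu_i-\tau_*(|d_i+u_i|-|d_i|)-u_i^2/2\}.$$

For $i\in\overline S$ we have $\psi_i=(|g_i|-\tau_*)_+^2/2$. For $i\in S$ we have

$$0\le\psi_i\le(g_i-\tau_*\operatorname{sign}d_i)^2/2.$$

At least $s/2$ indices in $S$ satisfy $|x_{0,i}|\le\sqrt{2/s}\,\|x_0\|$, and so $|d_i|\le C/\gamma$. Consider such an index, say with $d_i>0$. If $g_i\le-C/\gamma-\tau_*$, then $\psi_i=(g_i+\tau_*)^2/2+2\tau_*d_i$, which is at least $2\tau_*^2$ below the upper bound. Therefore

$$\mathbb E\sum_i\psi_i\le\delta/2+O(\sqrt n)-c_\gamma n,$$

where $c_\gamma$ denotes positive constants depending on α and γ. The variance of the sum is $O(n)$, and $\|g'\|=\sqrt\delta+o(\sqrt n)$ overwhelmingly. So with probability $1-o(1)$,

$$\|Av\|+\tau_*f(v)\ge c_\gamma\sqrt n\|v\|\tag{26}$$

for $\|v\|=R_0$. The left side is convex and vanishes at 0, so (26) extends to $\|v\|\ge R_0$. Since $m\le(1-c)n$, we also have $\|A^Tp\|\ge c\sqrt n\|p\|$ for all $p$, with probability $1-o(1)$ [2, Chapter 9].

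Now let $x_0+v$ solve (3), and put $\tilde p=\lambda(e-Av)$. Then $A^T\tilde p+q^k\in\partial\|x_0+v\|_1$. Hence $\|A^T\tilde p\|\le\sqrt n+1$ and $\|\tilde p\|\le C$. It follows that $\|Av\|\le\epsilon+C/\lambda$ and

$$f(v)\le\langle A^T\tilde p+q^k,v\rangle=\langle\tilde p,e\rangle-\|\tilde p\|^2/\lambda+\langle q^k,v\rangle\le C\epsilon+\|v\|.$$

If $\|v\|\ge R_0$, the left side of (26) is thus at most $C\|v\|/\gamma$, a contradiction. This proves (25).

**Step 6. Proof of (i) and (ii).** Put $\xi^k=q^k-x_0/\|x_0\|$. Then

$$\|\xi^k\|\le\frac{2\|x^k-x_0\|}{\|x_0\|},\qquad \|x_0\|\ge3r\sqrt s.\tag{27}$$

Up to an additive constant, the objective of (3) at $x_0+v$ is at least $J_{\xi^k}(v)$. By (A3), equality holds for $\|v\|\le3r$.

For (ii), suppose that $x^k$ and $x^{k+1}$ are within $r$ of $x_0$. Then $\|\xi^k\|\le Cn^{-1/2}$, and $v=x^{k+1}-x_0$ is a local, hence global, minimizer of the convex function $J_{\xi^k}$. The corresponding $t$ satisfies $t\ge t_r$, and $V_\lambda(t)=W+o(\sqrt n)$ by (24). In particular $W\ge-o(\sqrt n)$, so (15) gives $V_\lambda(0)\le W+o(\sqrt n)$. By (16) and Lemma 1, $V_\lambda$ is convex on $[0,t]$. Hence $V_\lambda(t_r)\le W+o(\sqrt n)$, contrary to the hypothesis.

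For (i), the hypothesis gives $W\ge\eta\sqrt n$. By (15), $V_\lambda(0)=o(W)$ and $V_\lambda(t_r)=o(n)$. By (6), the latter implies

$$\epsilon=o(r\sqrt n),\qquad t_r=\frac{1+o(1)}r,\qquad T(\sqrt m\,t_r/\lambda)=\tau_*+o(1).$$

Applying $H$ to the last relation gives $1/\lambda=o(r\sqrt n)$. Thus $V_\lambda$ is convex on $[0,t_r]$, and (25) applies. We take γ small in terms of η and α. By (25) and (27), $\|\xi^k\|\le\gamma$ for $k\ge1$.

By (12) and the inequality $\sqrt\delta-\sqrt m\le(\delta-m)/(2\sqrt m)$,

$$F(\theta_*)\le\sqrt\delta-\sqrt m+Z+o(1)\le-\frac W{2\sqrt m}+o(1)\le-\frac\eta3.$$

So $\tau_*h(v)+\|Av\|\ge\eta\|v\|/3$ for all $v$. For $\gamma<\eta/(3\tau_*)$ and $k\ge1$, the function $J_{\xi^k}$ is therefore coercive and has a minimizer.

For small γ, (16) shows that every minimizer $v$ has $V_\lambda(t)\ge0.9W$. If $\|v\|\ge2r$, then $t\le0.6t_r$, and convexity gives

$$V_\lambda(t)\le V_\lambda(0)+0.6V_\lambda(t_r)\le0.7W,$$

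which is impossible. So all minimizers of $J_{\xi^k}$ have norm below $2r$. Consequently the solutions of (3) are exactly the points $x_0+v$ with $v$ minimizing $J_{\xi^k}$. In particular, $\|x^k-x_0\|<2r$ for $k\ge2$.

For $k\ge2$, (27) now gives $\|\xi^k\|\le Cn^{-1/2}$. By (24), the vector $v=x^{k+1}-x_0$ satisfies

$$V_\lambda(t)=W+o(\sqrt n)>\max\{V_\lambda(0),V_\lambda(t_r)\}.$$

Convexity forces $t>t_r$, that is, $\|x^{k+1}-x_0\|<r$. This proves (i).

Finally, apply (i) and (ii) to the constant DCA sequences given by the solutions of (2). Using Step 3 and letting $\eta\to0$ gives (8). □

**Remark 1.** The same argument gives (8) for the probability that *some* local minimizer of (2) meets the tolerance, and for the probability that *all* local minimizers do. It also gives (8) for the probability that a DCA sequence eventually stays within the tolerance. Under (A1)–(A4), solving (2) globally therefore gains only $o(1)$ in success rate over running DCA.

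## 4 Selection of parameter λ

### 4.1 Can λ be too large?

For given $x_0$, $\epsilon$ and $r$, the largest harm that an increase of λ can do is

$$\Gamma=\sup\{P(m,\lambda)-P(m,\lambda'):\ 0<\lambda\le\lambda',\ |m-\delta|\le n^{1-2\alpha}\}.$$

Thus $\Gamma\to0$ means that, up to $o(1)$, every success curve in this range rises to its plateau and stays there.

**Theorem 2.** *Assume (A1)–(A3) and $(\epsilon/r)^2\le\frac12n^{1-2\alpha}$. Then*

$$\Gamma=2\Phi\Big(\frac{(\epsilon/r)^4}{2\tau_*^2\,\delta\,\sigma}\Big)-1+o(1).\tag{28}$$

*In particular, $\Gamma\to0$ if and only if $\epsilon/r=o(n^{3/8})$, and $\Gamma\to1$ if and only if $n^{-3/8}\epsilon/r\to\infty$.*

Proof: Since (8) is uniform, we may replace $P$ by its main term. As λ increases from 0 to ∞, $T(\sqrt m\,t_r/\lambda)$ decreases from ∞ to $T(0)$.

If $m\le\delta$, then $T(0)\ge\tau_*$ and the main term is increasing in λ. If $m>\delta$, it increases up to

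$$\lambda_*=\frac{\sqrt m\,t_r}{\tau_*(m-\delta)}\tag{29}$$

and decreases afterwards. Writing $\omega=\epsilon/r$, its total decrease is

$$\Phi\Big(\frac{\mu_m}\sigma\Big)-\Phi\Big(\frac{\mu_m-\ell_m}\sigma\Big),\qquad \mu_m=m-\delta-\frac{m\omega^2}{m+\omega^2},\qquad \ell_m=D(T(0))-\delta.\tag{30}$$

By (7),

$$\ell_m=(1+o(1))\frac{\big(\mu_m+(1+o(1))\omega^2\big)^2}{\tau_*^2\delta}.$$

Put $\ell=\omega^4/(\tau_*^2\delta)$, so that $\ell\le C\kappa^2\omega^2$. The increments of $\mu_m$ are $1-o(1)$. Hence there is an admissible $m_1>\delta$ with $\mu_{m_1}=\ell/2+O(1)$. Passing to subsequences, it suffices to treat two cases.

If $\ell/\sqrt n\to\infty$, then $\ell_{m_1}=(1+o(1))\ell$, and (30) tends to 1 at $m=m_1$. This agrees with (28).

If $\ell=O(\sqrt n)$, then $\ell_m=o(|\mu_m|)+O(\sqrt n)$. So (30) tends to 0 along any sequence with $|\mu_m|/\sqrt n\to\infty$. When $\mu_m=O(\sqrt n)$, we have $\ell_m=\ell+o(\sqrt n)$. Among intervals of length $\ell/\sigma$, the centered one has the largest Gaussian measure, namely $2\Phi(\ell/(2\sigma))-1$. This value is attained up to $o(1)$ at $m=m_1$, which proves (28).

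The last assertions follow because $\tau_*^2\delta\sigma$ has order $n^{3/2}$. □

**Remark 2.** For $m>\delta$ satisfying (A4), the choice (29) maximizes the success rate up to $o(1)$. It is the analogue of the optimal Lasso parameter in [10]. Theorem 2 tells when this tuning is needed.

**Remark 3.** If $A$ has $N(0,1/m)$ entries, replace $\epsilon$ by $\sqrt m\,\epsilon$ and λ by $\lambda/m$ in (8). The critical order $n^{3/8}$ of $\epsilon/r$ then corresponds to $n^{-1/8}$.

### 4.2 How large must λ be?

Inside the transition window, (8) takes a simple form.

**Corollary 1.** *Assume (A1)–(A3) and $m-\delta=O(\sqrt n)$. Then, uniformly in $\lambda>0$ and $\epsilon\ge0$,*

$$P(m,\lambda)=\Phi\left(\frac1\sigma\Big(m-\delta-\frac{\epsilon^2}{r^2}-\frac1{\tau_*^4\lambda^2r^2}\Big)\right)+o(1).\tag{31}$$

Proof: Put $\omega=\epsilon/r$, $\Lambda=1/(\tau_*^2\lambda r)$ and $u=\sqrt m\,t_r/\lambda$. Suppose first that $\omega^2+\Lambda^2=O(\sqrt n)$. Then $t_r=(1+o(1))/r$ and $u=O(n^{3/4})$. By (5),

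$$T(u)-\tau_*=(1+o(1))\frac{u-\tau_*(m-\delta)}{\tau_*^2\delta}.$$

Hence

$$V_\lambda(t_r)=(1+o(1))\big(\delta(T(u)-\tau_*)^2+\omega^2\big)=\Lambda^2+\omega^2+o(\sqrt n),$$

and (8) gives (31).

Otherwise, pass to a subsequence on which either $\omega^2/\sqrt n\to\infty$, or $\omega^2=O(\sqrt n)$ and $u/n^{3/4}\to\infty$. In both cases $V_\lambda(t_r)/\sqrt n\to\infty$, and both sides of (31) tend to 0. □

In this window, a finite λ has the same effect as discarding $1/(\tau_*^4\lambda^2r^2)$ measurements. Doubling λ divides this cost by four. The cost becomes invisible once it is small compared with σ, that is, once $\lambda r\gg n^{-1/4}$.

As an illustration, take $n=512$, $s=32$, $\epsilon=10^{-4}$ and $r=10^{-3}\|x_0\|$, as in the second experiment of [1]. That paper does not give the scaling of $A$ or of $x_0$. We assume (A1), $\|x_0\|=\sqrt s$ and $\|x_0\|_1=0.8s$, which are typical values for standard normal entries. Then $\tau_*\approx1.42$, $\sigma\approx9$ and $\epsilon/r\approx0.02$, and the costs are approximately as follows.

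| λ | 20 | 40 | 60 | 80 | 100 |
|---|---|---|---|---|---|
| $1/(\tau_*^4\lambda^2r^2)$ | 19 | 4.9 | 2.2 | 1.2 | 0.8 |

The last three costs differ by less than $\sigma/6$. This is consistent with the equal success rates reported in [1] for $\lambda=60,80,100$, although our results are asymptotic and give no error bound at this size.

## 5 Conclusion

For Gaussian measurements, proportional sparsity, a small tolerance and $m$ near the recovery threshold, we determined the success rate of the unrestricted ℓ₁₋₂-minimization model for every λ, up to $o(1)$. Within the noise range of Theorem 2, the plateau observed in [1] is real exactly when $\epsilon/r=o(n^{3/8})$. Well above this level, taking λ too large can lower the success rate from nearly 1 to nearly 0. Sublinear sparsity and non-Gaussian matrices are not covered by our proof.
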